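\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Distributed anonymous function computation\\ without maximum tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hendrickx, Olshevsky, and Tsitsiklis studied what anonymous deterministic finite automata can compute, in synchronous rounds, on a fixed connected bidirectional network with port numbers. They showed that a computable function depends only on the frequencies of the initial values (leaving aside networks with fewer than three nodes), and that every measurable finite-valued function of these frequencies can be approximated. The hard step is the computation of a quantized average, which they base on a protocol for tracking a changing maximum. We give a short, self-contained proof of these results, in which that step is carried out by a single rule for passing tokens. Its analysis uses only the conservation of a sum and the connectivity of the graph.
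\end{abstract}

\section{Introduction}

In many distributed systems, every node holds a small piece of data, and all nodes must come to agree on some function of the whole. Three standard problems show what is at stake.

\smallskip
\noindent{\bf (a) Interval averaging:} Node $i$ holds $x_i\in\{0,\ldots,K\}$. The nodes must find the average of the $x_i$ if it is an integer, and otherwise the two consecutive integers between which it lies.

\noindent{\bf (b) Voting:} Each node votes for or against a proposal. The nodes must decide whether at least half of the votes are in favor, even if the margin is one vote or zero.

\noindent{\bf (c) Solitude verification:} The nodes must decide whether exactly one of them holds the value $1$.

\smallskip
Hendrickx, Olshevsky, and Tsitsiklis \cite{HOT09} considered such problems for deterministic, synchronous nodes on a fixed connected bidirectional graph, under the following constraints.

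\smallskip
\noindent{\bf Anonymity:} Nodes of equal degree run the same program. A node can tell its own links apart, but has no name.

\noindent{\bf Bounded resources:} The program, the memory and the messages do not depend on the size of the network.

\noindent{\bf Eventual correctness:} All outputs must settle on the right answer, but no node has to know when they have done so.

\smallskip
Their main result is a nearly tight description of the computable functions. It implies that (a) and (b) can be solved and that (c) cannot.

\subsection{Goal and contribution}

Our goal is a simpler proof of that result. In the model just described, and for a finite set of possible initial values, we prove the following statements of \cite{HOT09}. A computable function depends only on the frequencies of the initial values (for $n\ge3$ nodes, if graphs must be simple). A finite-valued function of the frequencies is computable if it is described by finitely many rational linear inequalities, as interval averaging is. A measurable finite-valued function of the frequencies can be approximated in measure, and a continuous one uniformly. With infinite memory, the frequencies themselves are computable.

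Nearly all of the difficulty lies in interval averaging. The algorithm sketched in \cite{HOT09}, and analyzed in \cite{HOT11}, has two layers. The first tracks the maximum of values that keep changing, and maintains pointers toward it. It needs reset messages, and a proof that they do not circulate forever. The second sends requests for load along these pointers, blocks the nodes on the way, and returns acceptances or denials.

We need neither layer. To test whether a sum of integers is nonnegative, we leave the negative terms where they are, and let tokens carry the others around, each node using its links in turn. A token that cannot pay off the deficit it meets disappears. If the inequality is true, tokens visit every node forever; if it is false, they die out. A node cannot tell that the tokens have died out, so we run the same process for the complementary inequality, and each node believes the process whose token it last forwarded. Ties need no separate treatment: tokens of value zero survive in one process and not in the other. Section~\ref{sec:proof} contains this entire argument.

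For a fixed function, a node of degree $d$ uses $O(\log(d+1))$ bits, as in \cite{HOT11}; the model allows $O(d)$. We do not otherwise aim at efficiency. For interval averaging we run $O(K)$ tests in parallel, and we do not recover the $O(n^2)$ time bound that was added in \cite{HOT11}. The results of \cite{HOT09} include no time bound.

\subsection{Overview of previous work}

The only complete proof that we know of in this model is the two-layer one of \cite{HOT11}; see also \cite{O10}. Czerner, Guttenberg, Helfrich, and Esparza \cite{CGHE21} decide homogeneous linear inequalities without port numbers, by simulating forms of broadcast and absence detection, but their nodes must know a bound on the maximum degree.

The ingredients of our process have a history. Surpluses are cancelled against deficits in randomized quantized consensus \cite{KBS07} and interval consensus \cite{BTV09}, as they are in \cite{HOT09}. In the threshold protocol of Angluin et al.\ \cite{AADFP06}, surviving leaders collect a conserved sum and set the outputs of the agents they meet; a fairness assumption supplies the meetings. Using the links of a node in turn is the rotor-router, or Eulerian walker, rule \cite{PDDK96,YWB03}. Rotor walkers that stop at vacant sites appear in Propp's rotor-router aggregation \cite{LP09}. The argument that one perpetually active node keeps all nodes active is familiar from chip-firing \cite{BLS91}.

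The closest algorithm is that of Rikos and Hadjicostis \cite{RH18}, who compute the exact average deterministically by forwarding integer masses in round-robin order. Their masses merge, so their memory and messages grow with $n$. Our tokens never merge or wait, which keeps everything bounded. What we add is the absorption rule of Section~\ref{sec:tokens}, and the pairing of two complementary processes that turns their survival into a stable output. The arguments of Sections~\ref{sec:nec} and~\ref{sec:red} are adapted from \cite{HOT09}, and are given in full so that no result of that paper is assumed.

\section{Formal description of the model}

We use the model of \cite{HOT09}. A \emph{network} is a connected bidirectional graph on $n$ nodes, in which each node of degree $d\ge1$ labels its links with the \emph{port numbers} $1,\ldots,d$. Node $i$ has an initial value $x_i\in X=\{0,\ldots,K\}$, where $K\geq1$.

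An \emph{algorithm} consists of one deterministic automaton $A_d$ for each degree $d$. Its state comprises the initial value $x$, which never changes, a memory state $z\in Z_d$, an output $y\in Y$, and an outgoing message in $M$ for each port. The sets $Y$ and $M$ are finite and independent of $d$, and $\log|Z_d|\le Cd$. The constant $C$ is independent of $d$ and of the network. As for the algorithms of \cite{HOT09}, it may depend on the function being computed, and thus on $K$.

Initially, every component of the state other than $x$ equals a special symbol $\emptyset$. In each round $t=1,2,\ldots$, every node reads its own $x,z,y$ and, port by port, the messages addressed to it in the previous round. From these it computes its new memory state, output and messages.

A family of functions $f_n:X^n\to Y$ is \emph{computable} if there is an algorithm such that, on every network and for all initial values, every output equals $f_n(x_1,\ldots,x_n)$ from some round on. It is \emph{computable with infinite memory} if this holds with $Z_d$ and $Y$ allowed to be countable; $M$ remains finite.

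The proofs in \cite{HOT09} treat a ring of two nodes as a network. Accordingly, we admit parallel edges and loops (a loop occupies two ports), so that there are rings of every size. Our positive results hold with or without this convention.

\section{Necessary condition for computability}\label{sec:nec}

For $x\in X^n$, let $p_k(x)=|\{i:x_i=k\}|/n$. The vector $p(x)$ of these frequencies lies in the \emph{proportion set}
\[
D=\Big\{(p_0,\ldots,p_K)\in[0,1]^{K+1}:\ \sum_k p_k=1\Big\}.
\]
A family $(f_n)$ is \emph{proportion-based} if there is a function $h$ on $D$ with $f_n(x)=h(p(x))$ for all $n$ and $x$. The negative result follows from a classical symmetry argument \cite{A80}.

\begin{theorem}\label{thm:nec}
A family that is computable, even with infinite memory, is proportion-based. If only simple graphs are admitted as networks, this conclusion holds for $(f_n)_{n\ge3}$.
\end{theorem}

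\begin{proof}
Renaming the nodes of a network has no effect on the execution, so each $f_n$ is a symmetric function.

Let $x\in X^n$ and $x'\in X^m$ satisfy $p(x)=p(x')$, and write $x^m$ for $x$ repeated $m$ times. Place $x$ on a ring of $n$ nodes and $x^m$ on a ring of $nm$ nodes, with port $1$ of each node joined to port $2$ of the next. Node $j$ of the large ring starts in the same state as node $j \bmod n$ of the small one. If this holds for all $j$ after some round, then corresponding nodes read the same messages on the same ports, so it holds after the next round. Hence $f_n(x)=f_{nm}(x^m)$, and likewise $f_m(x')=f_{nm}((x')^n)$. Since $(x')^n$ is a permutation of $x^m$, we get $f_n(x)=f_m(x')$. For $n,m\ge3$, all the rings used are simple graphs.
\end{proof}

For example, solitude verification is impossible, because $(1,0,0)$ and $(1,0,0,1,0,0)$ have equal frequencies. The condition $n\ge3$ cannot be dropped for simple graphs: two adjacent nodes of degree one can discover that they are the whole network.

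\section{Reduction of generic functions to the sign of a sum}\label{sec:red}

All the positive results come from the next theorem, which is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:sign}
For every map $a:X\to\mathbb Z$, the indicator function of the event $\sum_{i=1}^n a(x_i)\ge0$ is computable, with $O(\log(d+1))$ bits of memory at a node of degree $d$. The implied constant depends only on $a$.
\end{theorem}

We call a function $h$ on $D$ \emph{computable} if the family $f_n(x)=h(p(x))$ is computable.

\begin{theorem}[Sufficient condition for computability]\label{thm:suff}
Let $h:D\to Y$, with $Y$ finite. Suppose that each level set of $h$ is a finite union of finite intersections of subsets of $D$ defined by inequalities
\[
\sum_k\alpha_kp_k\le\alpha\qquad\text{or}\qquad\sum_k\alpha_kp_k<\alpha,
\]
with rational coefficients. Then $h$ is computable, with $O(\log(d+1))$ bits at a node of degree $d$, the constant depending on $h$.
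\end{theorem}

\begin{proof}
We may take the coefficients to be integers. Since $n\sum_k\alpha_kp_k(x)=\sum_i\alpha_{x_i}$, the first inequality says that $\sum_i(\alpha-\alpha_{x_i})\ge0$ holds, and the second that $\sum_i(\alpha_{x_i}-\alpha)\ge0$ fails. Theorem~\ref{thm:sign} therefore provides an algorithm for each of the finitely many inequalities. The nodes run these in parallel, and output the value of $h$ determined by the current answers, or $\emptyset$ if the answers fit no point of $D$.
\end{proof}

In particular, we obtain the averaging theorem \cite[Theorem 4.1]{HOT09}.

\begin{corollary}[Interval averaging]
The family that maps $x\in X^n$ to the member of
\[
\big\{\{0\},(0,1),\{1\},\ldots,(K-1,K),\{K\}\big\}
\]
containing $\frac1n\sum_ix_i$ is computable.
\end{corollary}

\begin{proof}
The average is $\sum_k kp_k$, so each level set is defined by two linear inequalities with integer coefficients.
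\end{proof}

For the approximation results, partition $D$ into finitely many \emph{$N$-cells} according to the value of $(\lfloor Np_0\rfloor,\ldots,\lfloor Np_K\rfloor)$, where $N$ is a positive integer. Each cell has diameter at most $1/N$ in the maximum norm. By Theorem~\ref{thm:suff}, a function that is constant on every $N$-cell is computable. Let $\mu$ be the $K$-dimensional Lebesgue measure on $D$.

\begin{corollary}
Let $h:D\to Y$ have Lebesgue measurable level sets, with $Y$ finite. For every $\epsilon>0$, there is a computable $h_\epsilon:D\to Y$ with $\mu\{h\ne h_\epsilon\}\le\epsilon$. It can be taken to be a box function, that is, constant on each of finitely many disjoint open boxes with rational corners, and equal to a default value elsewhere.
\end{corollary}

\begin{proof}
A measurable set of finite measure has compact subsets of measure arbitrarily close to its own. Choose compact sets $F_y\subseteq h^{-1}(y)$ whose union $F$ satisfies $\mu(D\setminus F)\le\epsilon$. They are disjoint and finitely many, so for large $N$ no $N$-cell meets two of them. Let $h_\epsilon$ equal $y$ on the cells that meet $F_y$, and a default value on the other cells. Then $h_\epsilon=h$ on $F$. To get a box function, also give $h_\epsilon$ the default value on the null set where some $Np_k$ is an integer. Theorem~\ref{thm:suff} still applies.
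\end{proof}

\begin{corollary}
Let $h:D\to[L,U]$ be continuous. For every $\epsilon>0$, there is a finite-valued computable $h_\epsilon:D\to[L,U]$ with $\|h-h_\epsilon\|_\infty<\epsilon$.
\end{corollary}

\begin{proof}
On each $N$-cell, let $h_\epsilon$ be the value of $h$ at one point of the cell. By uniform continuity, any large $N$ will do.
\end{proof}

With infinite memory, no approximation is needed.

\begin{theorem}
The vector $p(x)$ is computable with infinite memory. Hence so is every proportion-based family with a countable output set.
\end{theorem}

\begin{proof}
List the rational points of $D$ as $q^1,q^2,\ldots$. Theorem~\ref{thm:suff} gives an algorithm $Q_j$ that decides whether $p(x)=q^j$. The nodes count rounds and work in stages; in stage $\ell$, they simulate one further step of each of $Q_1,\ldots,Q_\ell$. A step of $Q_j$ is allotted enough rounds to transmit its messages one bit at a time. This number depends only on $j$, so the nodes stay in step and $M$ is finite. A node stores finitely many bits at any time, so $Z_d$ is countable.

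Each node outputs $q^j$ for the least $j$ such that $Q_j$ currently answers yes, and $\emptyset$ if there is none. If $p(x)=q^J$, then all nodes output $q^J$ once $Q_1,\ldots,Q_J$ have settled. For a proportion-based family, they output $h(q^j)$ in place of $q^j$.
\end{proof}

\section{Proof of Theorem \ref{thm:sign}}\label{sec:proof}

Write $a_i=a(x_i)$, $S=\sum_i a_i$, and $B=\max_{k\in X}|a(k)|$. We first describe a process that stays active exactly when $S\ge\theta$, for a given $\theta\in\{0,1\}$. We then combine two such processes.

\subsection{The token process}\label{sec:tokens}

In the process $T(a,\theta)$, node $i$ keeps a \emph{balance} $b_i$, initially $a_i$, and a \emph{pointer} to one of its ports, initially port $1$. Messages are \emph{tokens}, each carrying an integer value. In round $1$, every node creates one token of value $0$ and handles it. No other token is ever created. In each later round, a node handles the tokens sent to it in the previous round, one at a time, in the order of its ports.

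To handle a token of value $w$, node $i$ computes $s=b_i+w$ and does one of two things.
\begin{description}
\item[Forward, if $s\ge\theta$:] set $b_i=0$, send the token with value $s$ through the port indicated by the pointer, and move the pointer to the next port in cyclic order.
\item[Absorb, if $s<\theta$:] set $b_i=s$ and destroy the token.
\end{description}
Both actions preserve the total, so at all times
\begin{equation}\label{eq:cons}
S=(\text{sum of the balances})+(\text{sum of the values of the tokens}).
\end{equation}

\begin{lemma}\label{lem:bounds}
In each round, at most one token is sent through each port. From the end of round $1$ on, every balance lies in $[-B,0]$ and every token value lies in $[\theta,B]$.
\end{lemma}

\begin{proof}
Both claims follow by induction. A node of degree $d$ handles one token in round $1$, and at most $d$ in a later round. Those that it forwards leave through cyclically consecutive ports, which are therefore distinct.

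If $|s|\le B$, forwarding produces the balance $0$ and a token value in $[\theta,B]$, while absorbing produces a balance in $[-B,\theta-1]\subseteq[-B,0]$. And indeed $|s|\le B$: in round $1$ we have $s=a_i$, and later $s$ is the sum of a number in $[-B,0]$ and a number in $[0,B]$.
\end{proof}

\begin{proposition}\label{prop:alive}
If $S\ge\theta$, every node forwards tokens infinitely often. If $S<\theta$, all tokens are eventually absorbed.
\end{proposition}

\begin{proof}
Suppose first that all tokens are eventually absorbed. In the last round in which a token is handled, none is forwarded, so some node ends that round with a balance less than $\theta$. The other balances are at most $0$, and no tokens remain. By \eqref{eq:cons}, $S<\theta$.

Suppose instead that some token is never absorbed. Then some node forwards infinitely often. There are only $n$ tokens, so after some round $t_0$ no absorption occurs. A node that forwards infinitely often uses each of its ports infinitely often. Each of its neighbors then receives infinitely many tokens, and forwards all those that it handles after $t_0$. Since the graph is connected, every node forwards infinitely often. In particular, every node forwards after $t_0$, and its balance is $0$ from then on. By \eqref{eq:cons}, $S$ is eventually the sum of the token values. There is at least one token, and each has value at least $\theta\ge0$, so $S\ge\theta$.

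The two cases are exhaustive. Hence the first occurs exactly when $S<\theta$, and the second exactly when $S\ge\theta$.
\end{proof}

\subsection{The algorithm}

The nodes run $T(a,0)$ and $T(-a,1)$ side by side, with separate balances, pointers and message fields. In each round, a node sets its output to $1$ if it forwards a token of the first process. Failing that, it sets its output to $0$ if it forwards a token of the second. Otherwise it keeps its previous output.

If $S\ge0$, then $-S<1$. By Proposition~\ref{prop:alive}, the tokens of the second process disappear, while every node forwards tokens of the first infinitely often. All outputs therefore settle on $1$. If $S<0$, then $-S\ge1$, because $S$ is an integer. Now the tokens of the first process disappear, every node forwards tokens of the second infinitely often, and all outputs settle on $0$.

Finally, by Lemma~\ref{lem:bounds}, the algorithm can be implemented with
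\[
Z_d=\{\emptyset\}\cup\big(\{-B,\ldots,0\}\times\{1,\ldots,d\}\big)^2,
\qquad M=\{\emptyset,0,\ldots,B\}^2,
\qquad Y=\{\emptyset,0,1\}.
\]
A node recognizes round $1$ by $z=\emptyset$. A message field equal to $\emptyset$ means that no token is sent, and the pair $(\emptyset,\emptyset)$ serves as the initial message. The set $M$ does not depend on $d$, and $|Z_d|=1+(B+1)^2d^2$. This proves Theorem~\ref{thm:sign}.\qed

\end{document}
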